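\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{Decentralized Adaptive Control of Multi-Loop Thermosyphons Heated from Below: Global Convergence to the Unknown Convective State with Vanishing Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connected network of $N$ thermosyphon loops with symmetric diffusive exchange of momentum and heat is described by $3N$ equations of Lorenz type. Existing global decentralized designs remove its chaos by bringing the fluid to rest. We remove the chaos and keep the natural circulation. We assume that every loop is heated from below, in the sense of an explicit inequality, and that the state of rest is linearly unstable. The network then has exactly one steady state in which all loops circulate in the positive direction. We construct a second-order controller for each loop that measures one local temperature and contains no system parameter. From every initial state the network converges to this unknown steady state, the inputs tend to zero, and the adaptive gains have finite limits. For tandems, and more generally for contact graphs of polynomial growth, the gain, peak input and integrated squared error of every loop are bounded independently of $N$, given uniform bounds on the parameters and initial data. With sufficiently large fixed gains the steady state is globally asymptotically stable, with a gain threshold and an exponential rate that are uniform in the same sense.
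\end{abstract}

\section{Introduction}\label{sec:intro}
The operating point of a large interconnected system is determined by all of its components together. A local controller usually knows neither the parameters of the other components nor how many there are, so it cannot be told what value to regulate to. If it regulates to a wrong value, the actuator has to work indefinitely. A controller is called \emph{noninvasive} if its input vanishes in the limit, so that the final motion belongs to the uncontrolled system. This property matters particularly for thermosyphons, whose purpose is to carry heat without an external drive.

We study $N\geq1$ loops placed at the vertices of a connected contact graph and governed by
\begin{align}\label{eq:plant}
\begin{cases}
\dot x_i=p\big\{y_i-x_i-\sum_l\gamma_{il}(x_i-x_l)\big\},\\
\dot y_i=R_ix_i-x_iz_i-y_i+u_i,\\
\dot z_i=x_iy_i-z_i-\sum_l\eta_{il}(z_i-z_l),\qquad i=1,\ldots,N.
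\end{cases}
\end{align}
Here $x_i$ is the velocity, $y_i$ and $z_i$ are temperature modes, $R_i$ is the Rayleigh number, $u_i$ is the input, and $p>0$. The coefficients are symmetric. For loops in contact, written $i\sim l$, we have $\gamma_{il}>0$ and $\eta_{il}\geq0$; otherwise both vanish. The model goes back to the double loop of \cite{EKM}. On a path graph it is the tandem of Dey and Wu \cite{DW26}, which is the starting point of this paper.

Dey and Wu show that the feedback $u_i=-k_iy_i$ globally stabilizes the origin of the tandem when the gains are large and $\gamma(\max R_i/\min R_i-1)<1$. They treat unknown parameters by the classical high-gain law $\dot k_i=\beta_iy_i^2$; see \cite{BW,SRLR} for this type of adaptation and \cite{WBJS,DW25} for two and three loops. At the origin, however, no fluid moves and the convective heat fluxes $x_iy_i$ are zero. The state in which one wants to operate the device is steady circulation. This is a harder target. For unequal loops its position depends on the parameters of the whole network, and it coexists with other equilibria, including its mirror image and the origin.

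For a single loop, stabilizing steady circulation is one of the original problems of chaos control. Wang, Singer and Bau \cite{WSB} did so by feeding back the deviation of a temperature from a desired value. Washout filters \cite{WA}, derivative feedback \cite{BBDG} and related filters \cite{PPKH} do not need that value, but their guarantees are local. Indeed, such a filter preserves every equilibrium of the plant, so it cannot make one of several equilibria attract all solutions. The adaptive design of Rezaee and Renson \cite{RR} allows unknown parameters in a class of nonlinear systems. It measures the full state, and it is noninvasive once it is supplied with a reference that is already a natural response. We are not aware of a global noninvasive design for \eqref{eq:plant} that measures only $y_i$ and knows no parameter, even for $N=1$.

A second question, emphasized in \cite{DW26}, is how the design scales. The Lyapunov function used there is a sum over all loops, and the bound that it gives on an individual adaptive gain is of order $\sqrt N$. A modular design calls for bounds on each loop that do not deteriorate when loops are added.

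We address both questions under two assumptions: every loop is heated from below, meaning that $R_i+\sum_l\eta_{il}(R_i-R_l)>0$, and the origin is linearly unstable. There are three contributions. First, the uncontrolled network has exactly one equilibrium with all $x_i>0$ (Theorem~\ref{thm:steady}). Second, an explicit decentralized controller with large fixed gains makes it globally asymptotically stable, with $u_i\to0$ (Theorem~\ref{thm:fixed}). Third, with adaptive gains the same controller achieves global convergence without any information about the network (Theorem~\ref{thm:adaptive}). The gain threshold and decay rate in the second result, and the bounds on gains and transients in the third, are independent of $N$ over classes of networks with uniform parameter bounds and polynomial graph growth. The transient and gain bounds also depend on the largest initial value.

The controller cancels most of the thermal inertia of $y_i$. The network then behaves like a system of consumer--resource type, for which we find a Lyapunov function around the unknown equilibrium. It is a weighted Volterra function, in the spirit of \cite{LS,NSW}. We also use a reduced-order form of the extended-state observers employed in \cite{DW25}, a Lyapunov function of maximum type as in small-gain theory \cite{JMW}, and a composite Lyapunov function as in singular perturbation theory \cite{KKO}. Section~\ref{sec:system} introduces the controller, proves upper and lower bounds on the flow, and analyzes the steady state. Section~\ref{sec:global} proves the two convergence theorems, and Section~\ref{sec:conclusions} concludes.

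\section{Coupled Multi-Loop System and Noninvasive Controller}\label{sec:system}
Products and powers of vectors are taken componentwise, $\|\cdot\|$ is the maximum norm, and $v^+=\max\{v,0\}$. Define
\[
(Mv)_i=v_i+\sum_l\gamma_{il}(v_i-v_l),\qquad (Tv)_i=v_i+\sum_l\eta_{il}(v_i-v_l).
\]
The inverses of these symmetric matrices have nonnegative entries and unit row sums, and $M^{-1}$ has positive entries. With $s=R-z$, $\Theta=TR$ and $f=sx$, system \eqref{eq:plant} becomes
\begin{align}\label{eq:sys}
\dot x=p(y-Mx),\qquad \dot y=f-y+u,\qquad \dot s=\Theta-Ts-xy.
\end{align}
The state $s_i$ is the vertical temperature difference in loop $i$, and $\Theta_i$ is its source. We assume throughout that
\begin{itemize}
\item[(H1)] $\Theta_i>0$ for all $i$;
\item[(H2)] $\diag(R)-M$ has a positive eigenvalue.
\end{itemize}
Condition (H1) implies $0<R_i\leq\|\Theta\|$. It holds for equal positive Rayleigh numbers with any couplings, and for any positive Rayleigh numbers if $\eta=0$. Condition (H2) is linear instability of the origin, since the linearized velocity satisfies $\ddot x+(pM+I)\dot x+p(M-\diag R)x=0$.

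To state uniform estimates, let $A\geq1$ and let $\cN(A)$ be the class of networks, of any size, such that for all $i$ and all $L\geq0$,
\begin{gather}
A^{-1}\leq p,\Theta_i\leq A,\qquad \sum_{l\sim i}\Big(\gamma_{il}+\eta_{il}+\frac{\eta_{il}^2}{\gamma_{il}}\Big)\leq A,\label{eq:class1}\\
\#\{l:\dist(i,l)\leq L\}\leq A(1+L)^A,\label{eq:growth}
\end{gather}
and such that
\begin{align}\label{eq:phi}
M\varphi\leq(R-A^{-1})\varphi\quad\text{for some }\varphi\in[A^{-1},1]^N.
\end{align}
Every network satisfying (H1) and (H2) belongs to $\cN(A)$ for all large $A$: take for $\varphi$ the Perron eigenvector of $\diag(R)-M$. If all $R_i\geq1+A^{-1}$, one may take $\varphi_i=1$. For example, the simulations in \cite{DW26} use $25\leq R_i\leq55$, $\gamma=0.1$ and $\eta=0.2$, so that $\Theta_i\geq13$. For fixed $p$, all tandems with these data lie in one class, whatever their length and the order of the loops.

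From now on the network is in $\cN(A)$. The letters $c,C$ denote positive constants that depend only on $A$ and may change from line to line. Any further dependence is displayed.

\subsection{Controller Design}
The controller of loop $i$ has two states $\xi_i,k_i$ and measures only $y_i$. Set
\[
w_i=\xi_i+k_iy_i,\qquad r_i=\max\{w_i,k_i^{-1/2}\},
\]
and let
\begin{align}\label{eq:ctrl}
\begin{cases}
u_i=-k_i\big\{(y_i-r_i)+(y_i-r_i)^5\big\},\\
\dot k_i=\beta_i\min\big\{1,(y_i-r_i)^2+(y_i-w_i)^2\big\},\qquad k_i(0)\geq2,\\
\dot\xi_i=k_i(y_i-u_i-w_i)-\dot k_iy_i.
\end{cases}
\end{align}
In the \emph{fixed-gain case} all $\beta_i=0$. In the \emph{adaptive case} $A^{-1}\leq\beta_i\leq A$. The closed-loop vector field is locally Lipschitz.

By \eqref{eq:sys} and \eqref{eq:ctrl}, $\dot w_i=k_i(f_i-w_i)$. Thus $w_i$ estimates the unmeasured term $f_i$, and $y_i$ is made to track this estimate. For fixed $k_i$ and $r_i=w_i$, the linear part of the controller is a washout filter that gives $u_i\approx\frac{k_i-1}{k_i+1}\dot y_i$ at low frequencies. The floor $k_i^{-1/2}$ removes the unwanted equilibria, and the quintic term controls large excursions.

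We write
\[
\delta=k^{-1/2},\qquad m=f-w,\qquad h=y-w,\qquad d=y-r,\qquad e=y-f=h-m.
\]
For almost every $t$,
\begin{align}\label{eq:fast}
\dot m=\dot f-km,\qquad \dot h=-(k-1)m-h+u,\qquad \dot d=-(k+1)d-kd^5+q,
\end{align}
where $q=f-r-\dot r$ and $|\dot r_i|\leq k_i|m_i|+A$. The first two equations give the identity
\begin{align}\label{eq:hm}
(k-1)m^2=-\frac{d}{dt}(hm)-(k+1)hm+um+h\dot f.
\end{align}

To localize sums, for $0<\theta\leq1$ we use
\[
\omega_{ij}=\exp(-\theta\dist(i,j)),\qquad \|v\|_j^2=\sum_i\omega_{ij}|v_i|^2.
\]
Then $|v_j|\leq\|v\|_j$, and by \eqref{eq:growth},
\begin{align}\label{eq:weights}
\sum_i\omega_{ij}\leq C(A,\theta),\qquad |\omega_{ij}-\omega_{lj}|\leq2\theta\min\{\omega_{ij},\omega_{lj}\}\quad(i\sim l).
\end{align}
In particular $M$ and $T$ are bounded in $\|\cdot\|_j$, uniformly in $j$ and $\theta$.

\subsection{Uniform Boundedness of the $N$-Loop System}
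The first estimate holds for all admissible gains, however small or unequal.

\begin{lemma}\label{lem:bound}
There is $B=B(A)\geq1$ with the following property. In either case, a closed-loop solution with $\|(x,y,z,w)(0)\|\leq D$ exists for all $t\geq0$ and satisfies $\|(x,y,s,w)\|\leq C(A,D)$. Moreover, there is $t_0=t_0(A,D)$ such that for $t\geq t_0$ and all $i$,
\begin{align}\label{eq:absorb}
\|(x,y,s,w)\|\leq B,\qquad |\dot f_i|+|q_i|\leq C,\qquad |m_i|+|d_i|\leq C/k_i.
\end{align}
\end{lemma}
\begin{proof}
In this proof take $\theta=1/(4A)$, and put
\[
E_j=\sum_i\omega_{ij}\Big(s_i^2+\frac{(w_i^+)^2}{k_i}\Big),\qquad P_i=s_i+\frac{x_i^2}{2p}.
\]
Since $\dot k_i\geq0$,
\[
\tfrac12\dot E_j\leq\sum_i\omega_{ij}\big[s_i\Theta_i-s_i(Ts)_i-(w_i^+)^2-s_ix_i(y_i-w_i^+)\big].
\]
The inequality $s_i(s_i-s_l)\geq\frac12(s_i^2-s_l^2)$ and \eqref{eq:weights} give $\sum_i\omega_{ij}s_i(Ts)_i\geq\frac34\|s\|_j^2$. Also $|y_i-w_i^+|\leq|d_i|+1$. By Young's inequality,
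\begin{align}\label{eq:E}
\dot E_j\leq-E_j+C\big(1+\|x\|^2(1+\|d\|^2)\big).
\end{align}
Next, $\dot P_i=\Theta_i-(Ts)_i-x_i(Mx)_i$. If $i$ maximizes $P_i$, then $x_i(x_i-x_l)\geq\frac12(x_i^2-x_l^2)\geq-2p\|s\|$. For such an index,
\begin{align}\label{eq:P}
\dot P_i\leq-2pP_i+C_1(1+\|s\|),\qquad C_1=C_1(A).
\end{align}
Consider the locally Lipschitz function of time
\[
\Lambda=\max_i\max\Big\{E_i^{1/2},\ \frac{P_i}{2AC_1},\ \Big(\frac{|w_i|}{2C_2}\Big)^{2/3},\ |d_i|^3\Big\}.
\]
The first two entries give $\|s\|\leq\Lambda$ and $\|x\|^2\leq C\Lambda$, regardless of $C_2$. We can therefore fix $C_2=C_2(A)$ so that $\|f\|\leq C_2\Lambda^{3/2}$. Suppose that $\Lambda$ exceeds a sufficiently large $\Lambda_0(A)\geq1$. According to which entry attains the maximum, \eqref{eq:E}, \eqref{eq:P}, the equation for $w$ and \eqref{eq:fast} give
\begin{gather*}
\dot E_i\leq-E_i+C\Lambda^{5/3}\leq-\tfrac12E_i,\qquad \dot P_i\leq-pP_i,\qquad \tfrac{d}{dt}|w_i|\leq-\tfrac12k_i|w_i|\leq-|w_i|,\\
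\tfrac{d}{dt}|d_i|\leq-|d_i|-k_i\Lambda^{5/3}+Ck_i\Lambda^{3/2}\leq-|d_i|,
\end{gather*}
respectively. Hence $\dot\Lambda\leq-c\Lambda$ almost everywhere on $\{\Lambda>\Lambda_0\}$. The function $\Lambda$ bounds $x,s,w,d$ and therefore $y$, while $0\leq\dot k_i\leq A$. This proves global existence, the bound $C(A,D)$, and the bound $B$ after a time $t_*=t_*(A,D)$.

For $t\geq t_*$, the derivative $\dot f=s\dot x+x\dot s$ is bounded by $C$, since it does not contain $u$. By \eqref{eq:fast}, $\frac{d}{dt}|k_im_i|\leq-k_i(|k_im_i|-C)$. Thus, for $t\geq t_*+1$,
\[
|k_im_i|\leq C+Ck_i(t_*)\exp(-k_i(t_*))\leq C,
\]
and so $|q_i|\leq C$. The same argument now applies to $k_id_i$, and we take $t_0=t_*+2$.
\end{proof}

Fix $\varepsilon=\min\{1/(2AB),1/(4A^2)\}$. We call loop $i$ \emph{regular} at a time $t\geq t_0$ if
\begin{align}\label{eq:regular}
(1-\varepsilon)\max\{f_i,\delta_i\}\leq y_i\leq f_i^++\varepsilon.
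\end{align}
A loop can be irregular only while its gain is small, and each irregular episode raises the gain by a definite amount.

\begin{lemma}\label{lem:regular}
There is $\kappa_1=\kappa_1(A)$ such that loop $i$ is regular whenever $t\geq t_0$ and $k_i(t)\geq\kappa_1$. In the adaptive case, the irregular times of each loop are covered by at most $C$ intervals of unit length.
\end{lemma}
\begin{proof}
We omit the index $i$. We have $|y-\max\{f,\delta\}|\leq|d|+|m|\leq C/k$. Since $\delta=k^{-1/2}$, the first claim follows.

Let $I=[t_0+n,t_0+n+1]$, with $n\geq0$ an integer, contain an irregular time. Then $k\leq\kappa_1+A$ on $I$. By \eqref{eq:fast}, the functions $m,h,d$ are bounded and Lipschitz on $I$ with constant $C$. Any such function $v$ satisfies $\sup_I|v|^3\leq C\int_Iv^2$.

At the irregular time, either $|d|+|m|>\varepsilon\kappa_1^{-1/2}$ or $h-m>\varepsilon$. Hence $\sup_I|m|+\mu\geq c$, where $\mu=\sup_I(|h|+|d|)$. Integrating \eqref{eq:hm} and using $k\geq2$ gives $\int_Im^2\leq C\mu$, so $\sup_I|m|\leq C\mu^{1/3}$. It follows that $\mu\geq c$ and $\int_I(h^2+d^2)\geq c$. As $h$ and $d$ are bounded, $\dot k\geq c(h^2+d^2)$. Thus $k$ increases by at least $c$ on $I$ while staying below $\kappa_1+A$. This can happen for at most $C$ values of $n$.
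\end{proof}

\subsection{Persistence of the Circulation}
We next show that regular loops keep the flow away from zero. The lower bound must not depend on the floor $\delta$, which is small for large gains. For an integer $L\geq1$ let
\[
Q_L(i,t)=\{(j,\tau):\dist(i,j)\leq L,\ t-L\leq\tau\leq t\}.
\]

\begin{lemma}\label{lem:compare}
Let $\lambda\geq1/(2A^2)$ and $V>0$. Let $\mu_{jl}\geq0$ vanish unless $j\sim l$, with $\sum_l\mu_{jl}\leq A^3$. Suppose that the $C^1$ functions $v_j$ satisfy $v_j\leq V$ on $Q_L(i,t)$, and that
\[
\dot v_j\leq-\lambda v_j+\sum_l\mu_{jl}(v_l-v_j)
\]
at the points of $Q_L(i,t)$ where $\dist(i,j)<L$ and $v_j>0$. Then $v_i(t)\leq2V\exp(-cL)$.
\end{lemma}
\begin{proof}
Choose $c>0$ with $A^3(\exp c-1)\leq1/(2A^2)$; then $c\leq\lambda$. The function
\[
\bar v_j(\tau)=V\exp\big(-\lambda(\tau-t+L)\big)+V\exp\big(-c(L-\dist(i,j))\big)
\]
satisfies the reverse differential inequality. It is at least $V$ when $\tau=t-L$ or $\dist(i,j)=L$. At a positive maximum of $v-\bar v$ on $Q_L(i,t)$ we would therefore have $0\leq\frac{d}{d\tau}(v_j-\bar v_j)\leq-\lambda(v_j-\bar v_j)<0$. Hence $v\leq\bar v$.
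\end{proof}

\begin{lemma}\label{lem:persist}
There are $c_0,C_0>0$, depending only on $A$, with the following property. Let $K\geq2$, $L=\lceil C_0\log K\rceil$ and $t\geq t_0+3L$. Suppose that, for every $(j,\tau)\in Q_{3L}(i,t)$, loop $j$ is regular at time $\tau$ and $k_j(\tau)\leq K$. Then $x_i(t)\geq c_0$ and $s_i(t)\geq c_0$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:compare} in four steps, taking $C_0$ large enough for each. Write $Q_n$ for $Q_n(i,t)$.

\emph{Step 1: the velocities are positive.} On $Q_{3L}$ we have $y\geq\frac12K^{-1/2}$. Thus $v=\frac12K^{-1/2}-x$ satisfies $\dot v\leq-pMv$ and $v\leq B+1$. Applying the lemma at every point of $Q_{2L}$ gives $x\geq\frac14K^{-1/2}$ there.

\emph{Step 2: a lower bound on $s$.} On $Q_{2L}$, \eqref{eq:regular} now gives $xy\leq B^2s^++1/(2A)$. Let $\underline s=1/(2A(1+B^2))$ and $v=\underline s-s$. Where $v_j>0$,
\[
\dot v_j+(Tv)_j=-\Theta_j+\underline s+x_jy_j\leq0.
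\]
Hence $s_i(t)\geq\underline s/2$.

\emph{Step 3: a slow loop regains its full temperature difference.} Let $0<\alpha\leq\frac12$. For neighbors in $Q_{2L}$ put $\rho_l=x_l/x_j>0$. By concavity and Young's inequality,
\[
\eta_{jl}(\rho_l^\alpha-1)\leq2\alpha\eta_{jl}\sqrt{\rho_l}\leq\alpha\Big(p\gamma_{jl}\rho_l+\frac{\eta_{jl}^2}{p\gamma_{jl}}\Big).
\]
Since $y_j>0$, at the points of $Q_{2L}$ with $\dist(i,j)<2L$ we obtain
\begin{align*}
\frac{d}{d\tau}x_j^\alpha+(Tx^\alpha)_j
&\geq x_j^\alpha\Big[1-\alpha p(1+A)+\alpha p\sum_l\gamma_{jl}\rho_l-\sum_l\eta_{jl}(\rho_l^\alpha-1)\Big]\\
&\geq x_j^\alpha\big[1-\alpha p(1+A)-\alpha A/p\big]\geq\tfrac12x_j^\alpha,
\end{align*}
once $\alpha=\alpha(A)$ is small. As $xy\leq B^2x^\alpha$, the vector $v=z-2B^2x^\alpha$ satisfies $\dot v\leq-Tv$ and $v\leq A+B$. Therefore
\[
z\leq2B^2x^\alpha+\frac1{8A}\quad\text{on }Q_L.
\]

\emph{Step 4: a slow loop accelerates.} Define $\underline x$ by $2B^2\underline x^\alpha=1/(8A)$. At the points of $Q_L$ where $x_j\leq\underline x$, Step 3 gives $s_j\geq R_j-1/(4A)$. By \eqref{eq:regular} and $R_j\leq A$, we then have $y_j\geq(R_j-1/(2A))x_j$. Put $n=x/\varphi$. At these points, \eqref{eq:phi} gives
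\[
\dot n_j\geq\lambda n_j+\sum_l\mu_{jl}(n_l-n_j),\qquad \lambda=\frac p{2A},\quad \mu_{jl}=\frac{p\gamma_{jl}\varphi_l}{\varphi_j}.
\]
Let $v=1/n-1/\underline x$. If $v_j>0$, then $x_j\leq n_j<\underline x$. Since $-(n_l-n_j)/n_j^2\leq1/n_l-1/n_j$, the vector $v$ satisfies the inequality of Lemma~\ref{lem:compare}. By Step 1 we may take $V=4K^{1/2}$. Hence $v_i(t)\leq1$, and $x_i(t)\geq A^{-1}(1+1/\underline x)^{-1}$.
\end{proof}

\subsection{The Convective Steady State}
Substituting $y=f+e$ in \eqref{eq:sys} gives
\begin{align}\label{eq:reduced}
\dot x=p(sx-Mx)+g^x,\qquad \dot s=\Theta-Ts-x^2s+g^s,
\end{align}
with $g=(g^x,g^s)=(pe,-xe)$. We now study \eqref{eq:reduced} for an arbitrary perturbation $g$.

\begin{theorem}\label{thm:steady}
For every network in $\cN(A)$ the following hold.
\begin{itemize}
\item[(a)] System \eqref{eq:sys} with $u=0$ has exactly one equilibrium $(x^*,y^*,s^*)$ with all $x_i^*>0$. It satisfies $y^*=s^*x^*$ and $c_0\leq x_i^*,s_i^*\leq B$.
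\item[(b)] Put $\Delta_i=(x_i-x_i^*,s_i-s_i^*)$ and $\Omega=[c_0/2,2B]^{2N}$. There are $\theta=\theta(A)$ and smooth functions $W_j$ on $\Omega$ such that
\begin{align}\label{eq:W}
c\|\Delta\|_j^2\leq W_j\leq C\|\Delta\|_j^2,\qquad \dot W_j\leq-c\|\Delta\|_j^2+C\|g\|_j^2.
\end{align}
The second inequality holds almost everywhere along every absolutely continuous solution of \eqref{eq:reduced} in $\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Existence.} For $x\geq0$ let $\hat s(x)=(T+\diag x^2)^{-1}\Theta$. The maximum principle gives $0<\hat s\leq A$. Then $x^2\hat s=\Theta-T\hat s\leq2A^2$, so $x\hat s\leq\sqrt{2A^3}$. For $0<\nu\leq1$, the map $x\mapsto M^{-1}(x\hat s(x)+\nu)$ sends the cube $[0,\sqrt{2A^3}+1]^N$ into itself. By Brouwer's theorem it has a fixed point $x^\nu>0$. Taking the inner product of $Mx^\nu\geq x^\nu\hat s(x^\nu)$ with $\varphi$ and using \eqref{eq:phi}, we find an index with $\hat s_i(x^\nu)\leq R_i-A^{-1}$. Since $\hat s(0)=R$, a limit point $x^*$ as $\nu\to0$ is nonzero. With $s^*=\hat s(x^*)$ we have $x^*=M^{-1}(s^*x^*)>0$, and $y^*=s^*x^*$ completes an equilibrium.

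\emph{Bounds.} Any equilibrium with $x>0$ has $s=\hat s(x)>0$ and $y=sx>0$. Choose $w=y$ and fixed gains so large that $\delta<y$. This is a constant closed-loop solution with $u=0$, and all its loops are regular. Lemmas~\ref{lem:bound} and~\ref{lem:persist} give $c_0\leq x_i,s_i\leq B$.

\emph{Lyapunov function.} Let first $g=0$. Write
\[
\chi=x-x^*,\quad \sigma=s-s^*,\quad a=s/s^*,\quad b=x/x^*,\quad H(a)=a-1-\log a.
\]
The equilibrium equations $Mx^*=s^*x^*$ and $Ts^*+x^{*2}s^*=\Theta$ imply
\begin{align*}
(Mx)_i-s_i^*x_i&=\sum_l\gamma_{il}x_l^*(b_i-b_l),\\
\Theta_i-(Ts)_i-x_i^{*2}s_i&=\Theta_i(1-a_i)+\sum_l\eta_{il}s_l^*(a_l-a_i).
\end{align*}
Consequently,
\begin{align*}
\frac{d}{dt}\,\frac{x_i^{*2}}{2p}H(b_i^2)&=\sigma_i(x_i^2-x_i^{*2})-\sum_l\gamma_{il}x_i^*x_l^*(b_i-b_i^{-1})(b_i-b_l),\\
\frac{d}{dt}\,s_i^*H(a_i)&=-\sigma_i(x_i^2-x_i^{*2})+H'(a_i)\Big[\Theta_i(1-a_i)+\sum_l\eta_{il}s_l^*(a_l-a_i)\Big].
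\end{align*}
Since $H$ is convex, $H(1)=0$ and $\Theta_i>0$, the last term is at most
\begin{align*}
&-\Theta_iH(a_i)+\sum_l\eta_{il}s_l^*\big(H(a_l)-H(a_i)\big)\\
&\qquad=-(1+x_i^{*2})s_i^*H(a_i)+\sum_l\eta_{il}\big(s_l^*H(a_l)-s_i^*H(a_i)\big).
\end{align*}
The equality uses $\sum_l\eta_{il}(s_i^*-s_l^*)=\Theta_i-(1+x_i^{*2})s_i^*$. Thus
\[
V_i=\frac{x_i^{*2}}{2p}H(b_i^2)+s_i^*H(a_i),
\]
which is comparable to $|\Delta_i|^2$ on $\Omega$, satisfies $\dot V_i\leq-c\sigma_i^2+\sum_lJ_{il}$, where
\[
J_{il}=-\gamma_{il}x_i^*x_l^*(b_i-b_i^{-1})(b_i-b_l)+\eta_{il}\big(s_l^*H(a_l)-s_i^*H(a_i)\big).
\]
As $b-b^{-1}$ is increasing, $J_{il}+J_{li}\leq0$. Also $|J_{il}|\leq C(\gamma_{il}+\eta_{il})(|\Delta_i|^2+|\Delta_l|^2)$. By \eqref{eq:weights},
\begin{align}\label{eq:V}
\sum_i\omega_{ij}\dot V_i\leq-c\|\sigma\|_j^2+\frac12\sum_{i,l}(\omega_{ij}-\omega_{lj})J_{il}\leq-c\|\sigma\|_j^2+C\theta\|\Delta\|_j^2.
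\end{align}
To obtain dissipation in $\chi$, write the equations as
\begin{align}\label{eq:dev}
\dot\chi=p(x\sigma+s^*\chi-M\chi),\qquad \dot\sigma=-T\sigma-x^2\sigma-s^*(x+x^*)\chi.
\end{align}
Every term of $\frac{d}{dt}(\sigma\chi)$ other than $-s^*(x+x^*)\chi^2$ contains a factor $\sigma$. Young's inequality gives
\begin{align}\label{eq:cross}
\frac{d}{dt}\sum_i\omega_{ij}\sigma_i\chi_i\leq-c\|\chi\|_j^2+C\|\sigma\|_j^2.
\end{align}
The constants in \eqref{eq:V} and \eqref{eq:cross} do not depend on $\theta$. Set $W_j=\sum_i\omega_{ij}(V_i+\nu\sigma_i\chi_i)$. Choosing first $\nu=\nu(A)$ and then $\theta=\theta(A)$ small proves \eqref{eq:W} for $g=0$. The gradient of $W_j$ in $(x_i,s_i)$ is bounded by $C\omega_{ij}|\Delta_i|$. A perturbation therefore adds at most $C\|\Delta\|_j\|g\|_j$ to $\dot W_j$, and (b) follows.

\emph{Uniqueness.} A second equilibrium with $x>0$ is a constant solution of \eqref{eq:reduced} in $\Omega$ with $g=0$. By \eqref{eq:W}, it has $\Delta=0$.
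\end{proof}

\begin{remark}
If all Rayleigh numbers equal $R>1$, then $x_i^*=y_i^*=\sqrt{R-1}$ and $s_i^*=1$. Synchronous motions obey the Lorenz equations, so this state is unstable without control when $p>2$ and $R>p(p+4)/(p-2)$. Nevertheless, no uncontrolled motion carries more heat. This is known for one loop \cite{SD}, and the energy argument extends as follows. Uncontrolled solutions are bounded, by the balance for $y^\top y+s^\top s$. Let $\langle\cdot\rangle$ denote the average over loops and over time, along a sequence of time intervals for which the limits exist. The mean heat flux is $F=\langle xy\rangle=R-\langle s\rangle$. The $x$-equation gives $F\geq\langle x^2\rangle$, so $F\leq\langle y^2\rangle$ by Cauchy--Schwarz. The same balance gives $\langle y^2\rangle\leq R\langle s\rangle-\langle s\rangle^2=\langle s\rangle F$. Hence $F\leq R-1=x_i^*y_i^*$.
\end{remark}

\section{Global Stabilization of the Convective State}\label{sec:global}
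From now on $\theta$ is the constant of Theorem~\ref{thm:steady}, and $z^*=R-s^*$. We measure the error and effort of loop $i$ by
\[
\mathcal E_i=|x_i-x_i^*|+|y_i-y_i^*|+|z_i-z_i^*|+|w_i-y_i^*|+|u_i|.
\]
Along the closed loop, \eqref{eq:dev} holds with the added terms $pe$ and $-xe$, whatever the signs of $x$ and $s$. Therefore, whenever $\|(x,y,s,w)\|\leq2B$,
\begin{gather}
|\dot f_i|\leq C\Big(|e_i|+|\Delta_i|+\sum_l(\gamma_{il}+\eta_{il})|\Delta_l|\Big),\label{eq:fdot}\\
\mathcal E_i\leq C\big(|\Delta_i|+|m_i|+|h_i|+k_i|d_i|\big).\label{eq:err}
\end{gather}

\subsection{Global Asymptotic Stability with Fixed Gains}
\begin{theorem}\label{thm:fixed}
There are $\kappa_0,\lambda_0>0$, depending only on $A$, with the following property. Consider a network in $\cN(A)$ under \eqref{eq:ctrl} with fixed gains $\kappa_0\leq k_i\leq K$. The point $(x,y,z,w)=(x^*,y^*,z^*,y^*)$ is a globally asymptotically stable equilibrium, at which $u=0$. If $\|(x,y,z,w)(0)\|\leq D$, then
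\[
\max_i\mathcal E_i(t)\leq C(A,D,K)\exp(-\lambda_0t),\qquad t\geq0.
\]
\end{theorem}
\begin{proof}
Take $\kappa_0\geq\max\{2,\kappa_1\}$. By Lemmas~\ref{lem:regular} and~\ref{lem:persist}, all $x_i,s_i$ lie in $[c_0,B]$ for $t\geq t_1=t_0+3\lceil C_0\log K\rceil$. Then $w_i=f_i-m_i\geq c_0^2-C/\kappa_0>\delta_i$ if $\kappa_0$ is large. Hence $r=w$ and $d=h$. By \eqref{eq:fast},
\begin{align*}
\frac12\frac{d}{dt}(m_i^2+h_i^2)&=m_i\dot f_i-k_im_i^2-(k_i-1)m_ih_i-(k_i+1)h_i^2-k_ih_i^6\\
&\leq-\frac{\kappa_0}4(m_i^2+h_i^2)+\frac{\dot f_i^2}{\kappa_0}.
\end{align*}
Let $U_j=W_j+\frac12(\|m\|_j^2+\|h\|_j^2)$. Using \eqref{eq:W}, \eqref{eq:fdot} and $e=h-m$, we obtain
\[
\dot U_j\leq-\Big(c-\frac C{\kappa_0}\Big)\|\Delta\|_j^2-\Big(\frac{\kappa_0}4-C\Big)\big(\|m\|_j^2+\|h\|_j^2\big)\leq-2\lambda_0U_j
\]
for suitable $\kappa_0(A)$ and $\lambda_0(A)$. By \eqref{eq:weights}, $U_j(t_1)\leq C$. The stated estimate follows from \eqref{eq:err}, together with Lemma~\ref{lem:bound} on $[0,t_1]$.

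Finally, $y_i^*\geq c_0^2>\delta_i$, so the point in the statement is an equilibrium with $u=0$. In a neighborhood of it, $(x,s)\in\Omega$ and $r=w$. The same inequality for the positive definite function $U_j$ holds there and gives Lyapunov stability.
\end{proof}

\subsection{Adaptive Control with Unknown System Parameters}
When no bound on the parameters is available, $\kappa_0$ cannot be computed. Theorem~\ref{thm:fixed} does not settle the adaptive case, because a gain may stop increasing below $\kappa_0$. Moreover, a loop with a small gain may disturb its neighbors at a late time. We show that, if the largest gain reached is $K$, such disturbances affect a given loop for a total time bounded by a power of $\log K$. This is too short to raise a gain to $K$ unless $K$ is bounded.

\begin{theorem}\label{thm:adaptive}
Let \eqref{eq:plant} satisfy \textup{(H1)} and \textup{(H2)}, and apply \eqref{eq:ctrl} with any $\beta_i>0$. For every initial state with $k_i(0)\geq2$, the solution exists for all $t\geq0$, each gain has a finite limit, and
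\[
(x,y,z)(t)\to(x^*,y^*,z^*),\qquad u(t)\to0.
\]
Moreover, if the network is in $\cN(A)$, $A^{-1}\leq\beta_i\leq A$ and $\|(x,y,z,w,k)(0)\|\leq D$, then for every $i$,
\begin{align}\label{eq:main}
\sup_{t\geq0}\big(k_i(t)+\mathcal E_i(t)\big)+\int_0^\infty\mathcal E_i(t)^2\,dt\leq C(A,D),
\end{align}
independently of $N$.
\end{theorem}
\begin{proof}
Any given network, learning rates and initial state satisfy the hypotheses of \eqref{eq:main} for some $A$ and $D$, so we assume them. Global existence is Lemma~\ref{lem:bound}. Fix $\bar t>t_0$ and put
\[
K=\max_ik_i(\bar t),\qquad L=\lceil C_0\log K\rceil,\qquad \Gamma=(1+\log K)^{A+1}.
\]
Unless indicated otherwise, integrals are over $[t_0,\bar t]$. Define the finite quantities
\[
\mathcal X=\max_i\int|\Delta_i|^2,\qquad \mathcal Y=\max_i\int(m_i^2+h_i^2+d_i^2),\qquad \mathcal F=\max_i\int\dot f_i^2.
\]

\emph{Step 1: the time spent without circulation.} Let $\zeta_i(t)=1$ if $\min\{x_l(t),s_l(t)\}<c_0$ for some $l$ with $\dist(i,l)\leq1$, and let $\zeta_i(t)=0$ otherwise. Suppose that $\zeta_i(t)=1$ and $t_0+3L\leq t\leq\bar t$. By Lemma~\ref{lem:persist}, a loop within distance $3L+1$ of $i$ was irregular at some time in $[t-3L,t]$. Lemma~\ref{lem:regular} and \eqref{eq:growth} therefore give
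\begin{align}\label{eq:zeta}
\int\zeta_i\leq3L+C(3L+2)^A(3L+1)\leq C\Gamma.
\end{align}

\emph{Step 2: the slow variables.} The curve $(\tilde x,\tilde s)=(\max\{x,c_0\},\max\{s,c_0\})$ is Lipschitz and lies in $\Omega$. Define $g$ so that this curve solves \eqref{eq:reduced}. Then $|g_i|\leq C$ almost everywhere. On the set $\{\zeta_i=0\}$ the curve agrees with $(x,s)$ at $i$ and its neighbors, so $g_i=(pe_i,-x_ie_i)$ almost everywhere on that set. Thus
\[
|g_i|\leq C(|e_i|+\zeta_i),\qquad |\Delta_i|\leq|\tilde\Delta_i|+C\zeta_i,
\]
where $\tilde\Delta$ is the deviation of the modified curve. Integrating \eqref{eq:W} along this curve and using \eqref{eq:weights} and \eqref{eq:zeta}, we get $\mathcal X\leq C(\Gamma+\mathcal Y)$. By \eqref{eq:fdot},
\begin{align}\label{eq:slow}
\mathcal X+\mathcal F\leq C(\Gamma+\mathcal Y).
\end{align}

\emph{Step 3: the fast variables.} Let $\kappa\geq\max\{2,4/c_0^4\}$; the constants in this step do not depend on $\kappa$. Fix a loop and omit its index. Since $k$ is nondecreasing, $[t_0,\bar t]$ splits into two possibly empty intervals $I_-=\{k<\kappa\}$ and $I_+=\{k\geq\kappa\}$.

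On $I_-$, the inequality $\dot k\geq c(h^2+d^2)$ gives $\int_{I_-}(h^2+d^2)\leq C\kappa$. Also $|u|\leq C\kappa|d|$ there, so \eqref{eq:hm} yields
\[
m^2\leq-\frac{d}{dt}(hm)+\frac12m^2+C\kappa^2(h^2+d^2)+\frac{\dot f^2}\kappa.
\]
Hence $\int_{I_-}(m^2+h^2+d^2)\leq C(\kappa^3+\mathcal F/\kappa)$.

On $I_+$ we have $\delta\leq c_0^2/2$. Where $w>\delta$, we have $q=(1-k)m$ and $h=d$. Where $w\leq\delta$, the quantities $q$ and $h-d$ are bounded by $C$, and either $\zeta=1$ or $m=f-w\geq c_0^2/2$. In all cases,
\[
|q|\leq C(k|m|+\zeta),\qquad |h|\leq|d|+C(|m|+\zeta).
\]
By \eqref{eq:fast} and Young's inequality,
\[
\frac{d}{dt}m^2\leq-km^2+\frac{\dot f^2}\kappa,\qquad \frac{d}{dt}d^2\leq-kd^2+Ckm^2+C\zeta.
\]
The first inequality gives $\int_{I_+}km^2\leq C+\mathcal F/\kappa$. The second, with \eqref{eq:zeta}, then gives $\int_{I_+}(m^2+h^2+d^2)\leq C(\Gamma+\mathcal F/\kappa)$. Adding the two intervals,
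\begin{align}\label{eq:fastint}
\mathcal Y\leq C\big(\kappa^3+\Gamma+\mathcal F/\kappa\big).
\end{align}

\emph{Step 4: the gains.} Insert \eqref{eq:slow} into \eqref{eq:fastint} and choose $\kappa=\kappa(A)$ large enough to absorb the term $C\mathcal Y/\kappa$. This gives $\mathcal X+\mathcal Y\leq C\Gamma$. The gain law now implies
\[
K\leq D+At_0+A\mathcal Y\leq D+At_0(A,D)+C(1+\log K)^{A+1}.
\]
Therefore $K\leq C(A,D)$, and $\mathcal X+\mathcal Y\leq C(A,D)$. Neither bound depends on $\bar t$. Letting $\bar t\to\infty$, and using \eqref{eq:err} and Lemma~\ref{lem:bound}, proves \eqref{eq:main}.

The gains are monotone and bounded, so they converge. The whole closed-loop state is bounded, so $\mathcal E_i^2$ is uniformly continuous. It is integrable, and Barb\u{a}lat's lemma gives $\mathcal E_i\to0$.
\end{proof}

\begin{remark}
Under (H1), condition (H2) is necessary for the target to exist. Indeed, an equilibrium with $x>0$ has $s>0$ and $z=T^{-1}(x^2s)>0$, so $Mx=sx<Rx$. Condition (H1) cannot simply be omitted from Theorem~\ref{thm:adaptive}. For $N=2$, $\gamma_{12}=\eta_{12}=1$ and $R=(10,1)$, condition (H2) holds and $\Theta_2=-8$. An equilibrium with $x>0$ has $s_1=2-x_2/x_1<2$ and $(2+x_2^2)s_2=s_1-8<0$. Thus $y_2<0$: the second loop is dragged against its own buoyancy. The controller \eqref{eq:ctrl} cannot reach such a state with $u\to0$, because its reference $r_2$ is positive.
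\end{remark}

\section{Conclusions}\label{sec:conclusions}
In a connected thermosyphon network that is heated from below in the sense of (H1) and has an unstable state of rest, chaos can be suppressed globally without stopping the flow. Identical local controllers, each measuring one temperature, lead the network to its own steady circulation, and their inputs then vanish. They need no knowledge of that state, of the parameters, or of the graph. Within each class $\cN(A)$, and for bounded initial data, the gain and transient cost of a loop stay bounded as loops are added.

The results are analytical, and the constants have not been optimized. An exponential rate is proved only for fixed gains; for adaptive gains we prove convergence and the bound \eqref{eq:main}. Measurement noise, actuator saturation and networks that violate (H1) are not covered.

\end{document}
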